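# On the Global Optimality of Large Dolph–Chebyshev Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—The peak sidelobe level of a linear array is minimized over both the positions and the complex weights of its $N$ elements. No grid, symmetry, aperture limit or minimum spacing is imposed. The sidelobe region is a fixed pair of intervals placed symmetrically about the look direction. It is shown that, once $N$ exceeds a threshold depending only on this region, the optimally spaced Dolph–Chebyshev array is the exact global optimum, and is unique up to translation and scaling of the weights. This gives the number of elements of the maximally sparse array in closed form for every sufficiently low sidelobe level. An example shows that a threshold is necessary and that it grows as the beam narrows. The proof gives no explicit upper bound for the threshold.

## I. INTRODUCTION

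Unequal spacing is used in array design in the hope of meeting a specification with fewer elements. Many algorithms search for such designs, but their results are hard to judge, because the problem is nonconvex in the positions and the true minimum is unknown. In this paper we find that minimum for the classical pencil beam specification when the required sidelobe level is low.

Consider $N$ omnidirectional elements at positions $d_j$ on a line, measured in wavelengths, with complex weights $a_j$. The narrow-band array factor is

$$\sum_{j=1}^N a_j\exp(2\pi i\,d_ju),\tag{1}$$

where $u$ is the direction cosine measured from the look direction. The response is to be small on $u_0\le|u|\le u_1$ relative to its value at $u=0$.

Dolph [1] solved this problem for equispaced arrays by means of Chebyshev polynomials. Leahy and Jeffs [2] posed the problem of the *maximally sparse* array, the one with fewest elements that meets given response constraints. They treated it by $l_p$ minimization and compared a resulting design with a Dolph–Chebyshev array. They named three limitations: the optimum found is local, the array must be symmetric, and the candidate positions form a finite set. Fuchs and Fuchs [3] freed the positions but prescribed the array length instead of the number of elements. They showed that Dolph–Chebyshev designs are optimal for certain ranges of length.

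Mathematically, we seek the best constant in a Remez-type inequality for exponential sums with $N$ arbitrary real frequencies. The inequalities of Turán and Nazarov [4] (see also [5]) bound this constant exponentially in $N$, but do not give its value. The exact inequality of Tikhonov and Yuditskii [6] concerns trigonometric polynomials of given degree, whose frequencies are fixed in advance. We know of no earlier exact solution for large $N$ with free frequencies.

It will be shown that, for fixed $u_0,u_1$ and all sufficiently large $N$, the Dolph–Chebyshev array with spacing $1/(u_0+u_1)$ is strictly better than every inequivalent array. Sections II and III state the result. Section IV describes the stages of the proof, and Section V shows that $N$ must be large. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

Put $t=2\pi u/(u_0+u_1)$ and $x_j=(u_0+u_1)d_j$, and let $\delta=2\pi u_0/(u_0+u_1)\in(0,\pi)$. The response becomes

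$$F(t)=\sum_{j=1}^Na_je^{ix_jt},\qquad X=\{x_1,\dots,x_N\}\subset\mathbb R.\tag{2}$$

The $x_j$ are distinct. Zero weights are allowed, so smaller arrays are included. We maximize $|F(0)|$ subject to

$$|F(t)|\le1\quad\text{on }K=\{t:\ \delta\le|t|\le2\pi-\delta\}.\tag{3}$$

The following constants are used throughout:

$$n=N-1,\quad\beta=\pi-\delta,\quad\kappa=\cos\tfrac\delta2=\frac1{\cosh\gamma},\quad\rho=e^{-\gamma}=\tan\tfrac\beta4,\quad b=\frac1{2\kappa},\quad M=\cosh n\gamma.\tag{4}$$

With $T_n$ the Chebyshev polynomial, the Dolph–Chebyshev response is

$$F_0(t)=T_n\!\left(\frac{\cos(t/2)}{\kappa}\right)=\sum_{j\in X_0}a_j^0e^{ijt},\qquad X_0=\{-\tfrac n2,-\tfrac n2+1,\dots,\tfrac n2\}.\tag{5}$$

It satisfies (3), and $F_0(0)=M$. Its weights are nonnegative. To see this, expand $T_n(\xi/\kappa)$ in powers of $1/\kappa-1$ and note that each $\xi^kT_n^{(k)}(\xi)$ has nonnegative Chebyshev coefficients.

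## III. MAXIMALLY SPARSE LINEAR ARRAYS

*Theorem 1:* For every $\delta\in(0,\pi)$ there is an $N_0(\delta)$ such that, for $N\ge N_0(\delta)$, every response (2) satisfying (3) obeys

$$|F(0)|\le T_{N-1}\big(\sec(\delta/2)\big).\tag{6}$$

Equality holds if and only if $F(t)=e^{i(c_1+c_2t)}F_0(t)$ with $c_1,c_2$ real.

*Corollary:* For every $\delta\in(0,\pi)$ and all sufficiently small $\varepsilon>0$, the least number of elements of a linear array with $F(0)=1$ and $|F|\le\varepsilon$ on $K$ is exactly

$$1+\left\lceil\frac{\operatorname{arccosh}(1/\varepsilon)}{\operatorname{arccosh}\sec(\delta/2)}\right\rceil.\tag{7}$$

Indeed, (5) attains this number, and Theorem 1 excludes every smaller one as soon as (7) exceeds $N_0$. In this range, nothing is lost by requiring symmetric positions and nonnegative weights.

## IV. FROM ARBITRARY TO EQUAL SPACING

### A. Theorems

*Definition:* A *competitor* is a response (2) that satisfies (3) and has $|F(0)|\ge M$.

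Fix $\delta$ and a sequence of competitors with $N\to\infty$. We pass to subsequences freely. To prove Theorem 1 it suffices to show that some subsequence consists of Dolph–Chebyshev arrays. Three theorems locate the elements with increasing precision. They use the transform of the main lobe,

$$w(z)=\int_{-\delta}^{\delta}F(t)e^{-izt}\,dt.\tag{8}$$

*Theorem 2:* After translation of the arrays, $N^{-1}\sum\delta_{x_j/N}$ tends weakly to Lebesgue measure on $J=[-\frac12,\frac12]$. Moreover, for every $\epsilon>0$ there is a $c>0$ such that, for large $N$, $|w(x)|\le e^{(\gamma-c)N}$ at all real $x$ with $|x|\ge\epsilon N$.

Let $g$ be the Green function of $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge b\}$, extended by zero. On the real axis, $g(x,0)\ge\gamma$ exactly on $J$. Let $\operatorname{pr}$ be the nearest-point projection of $\mathbb R$ onto $J$, and let $\mu=\sum\delta_{x_j/N}-N1_J\,dx$. Define

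$$A=\sum_j\big(\gamma-g(x_j/N,0)\big)_+,\qquad D=A+\sup_{\|\varphi\|_{C^3(J)}\le1}\Big|\int\varphi\circ\operatorname{pr}\,d\mu\Big|.\tag{9}$$

Theorem 2 gives $D=o(N)$.

*Theorem 3:* After a further translation by $o(N)$, we have $D=O(1)$.

*Theorem 4:* After a further bounded translation, the elements lie uniformly within $o(1)$ of distinct points of $n/2+\mathbb Z$. The set $S$ of these points satisfies

$$\ell:=\frac1N\sum_{j\in S\triangle X_0}\big||j|-N/2\big|\longrightarrow0.\tag{10}$$

### B. An Interpolation Formula

Theorem 4 leaves two kinds of competitor: those with small displacements, and those with vacancies near the ends. Displacements may be arbitrarily small, so an exact identity is needed to exclude them.

For $0\le k\le n$, define $t_k\in[\delta,2\pi-\delta]$ by $\cos(t_k/2)=\kappa\cos(k\pi/n)$. Put $\lambda(t)=1-t/2\pi$ and $\lambda_k=\lambda(t_k)$. Let

$$\omega_k=\frac{\sqrt{1-\kappa^2}\,\tanh n\gamma}{n\sin^2(t_k/2)},$$

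with this value halved for $k=0,n$. Set $Y_k^+=(-1)^kF(t_k)$ and $Y_k^-=(-1)^{k+n}F(t_k-2\pi)$, and define

$$\mathcal L(F)=\sum_k\omega_k\big[\lambda_kY_k^++(1-\lambda_k)Y_k^-\big].\tag{11}$$

Finally, let

$$\cosh\gamma_y=\frac{\cosh(y/2)}\kappa,\qquad\mathcal K(y)=\frac{y\sinh\gamma}{2\sinh(y/2)\sinh\gamma_y}.$$

*Theorem 5:* For any exponential sum whose frequencies, possibly complex, satisfy $|\operatorname{Re}x_j|<n/2+1$,

$$\frac{F(0)}M-\mathcal L(F)=\int_{\mathbb R}\mathcal K(y)\,\frac{\tanh n\gamma}{\tanh n\gamma_y}\sum_j\frac{a_je^{-x_jy}}{F_0(iy)}\,\frac{\sin^2\pi(x_j-n/2)}{\pi^2}\,dy.\tag{12}$$

Taking $F=F_0$ gives $\sum\omega_k=1$, so (3) implies $|\mathcal L(F)|\le1$. Displacing the elements produces a second-order gain on the right of (12). It also separates $Y^+$ from $Y^-$, which reduces $|\mathcal L(F)|$. The last part of the Appendix shows that the loss exceeds the gain, and that vacancies cause a further loss proportional to $\ell$.

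## V. AN EXAMPLE

Let $N\ge3$ and start from the Dolph–Chebyshev array with $N+1$ elements. Its second element has weight $\alpha/2$, where $\alpha=N\kappa^{-N}(1-\kappa^2)$. Remove that element and add its weight to the mirror-image element.

The new array has $N$ elements. The real-valued response has changed by $\pm i\alpha\sin((N/2-1)t)$, which is purely imaginary and vanishes at $t=0$. The ratio of main lobe to peak sidelobe is therefore at least

$$\frac{\cosh N\gamma}{\sqrt{1+\alpha^2}}.\tag{13}$$

For instance, (13) improves on the 100-element, $-30$ dB Dolph–Chebyshev array by about $0.2$ dB.

Now let $\delta\to0$ with $N\sim c\,\delta^{-3/2}$. Then $\alpha^2\sim c^2\delta/16$, while $\cosh^2N\gamma/\cosh^2n\gamma-1\sim\delta$. Thus (6) fails when $c<4$, and

$$\liminf_{\delta\to0}\delta^{3/2}N_0(\delta)\ge4.$$

## VI. CONCLUSION

For a fixed symmetric sidelobe region and a sufficiently low sidelobe level, the maximally sparse linear array has been determined exactly. The result is free of the three limitations noted in [2]: it is global, and it allows asymmetric arrays and arbitrary positions. For this specification, unequal spacing can save elements only when $N$ is below the threshold.

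The main limitation is that the proof uses compactness and gives no upper bound for $N_0(\delta)$. Section V shows that narrow-beam designs of practical size can lie below the threshold. Shaped beams, asymmetric sidelobe regions and planar arrays are not covered.

## APPENDIX

We write $z=x+iy$. Constants $C,c>0$ do not depend on $N$. The Riesz measure of $u$ is $\Delta u/2\pi$. Standard potential theory [7] and Hardy space theory [8] are used freely. Three known ideas are adapted below, with proofs: the atomization of Riesz measures [9], the description of extremal polynomials on an arc by a Hardy space problem [10], and two-scale weak limits [11].

### A. Two Lemmas

*Lemma 1:* Assume (3). Let $f$ be entire of exponential type at most $\beta$, bounded on $\mathbb R$, and zero on $X$. Then

$$\|wf\|_2\le C\|f\|_\infty,\qquad|(wf)(z)|\le C\|f\|_2\,e^{\pi|y|}/|y|.\tag{14}$$

Also, for every bounded interval $B$,

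$$|F(0)|\le\frac1{2\pi}\int_B|w|+\frac N\delta\sup_{\mathbb R\setminus B}|w|.\tag{15}$$

*Proof:* The function $f$ is the Fourier transform of a distribution $\chi$ on $[-\beta,\beta]$, and $F*\chi=0$. The function $(F1_{[-\delta,\delta]})*\chi$ is supported in $[-\pi,\pi]$, where it equals $-(F1_K)*\chi$. Hence $wf$ is the convolution of $-f\,\widehat{F1_K}$ with $\sin(\pi x)/\pi x$. This gives (14).

The operator on $L^2[0,\delta]$ with kernel $F(t-t')$ has trace $\delta F(0)$, and its range lies in the span of the $e^{ix_jt}$. Let $e_1,\dots,e_N$ be an orthonormal basis of that span. The trace equals $\frac1{2\pi}\int w\sum|\hat e_k|^2$. Here $\sum|\hat e_k|^2$ is at most $\delta$ and has integral $2\pi N$. This gives (15). $\square$

*Lemma 2:* Let $E\ni0$ be a bounded open subset of $\mathbb R$. Let $G$ be the Green function of $\mathbb C\setminus(\mathbb R\setminus E)$ with pole $0$, and put $L=\frac1\pi\int G\,dx$. Then

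$$G(z)\le4L/|z|,\qquad\int(G-\alpha)_+\,dx\le4L\arctan e^{-\alpha}\quad(\alpha>0).\tag{16}$$

For $\alpha=\gamma$ the last bound is $\beta L$. If $L=1$ and $\int(G-\gamma)_+dx\to\beta$ along a sequence, then $G\to G_*(z):=\operatorname{Re}\operatorname{arccosh}(1/z)$ locally uniformly off the real axis.

*Proof:* The integral of $G$ over each horizontal line is $\pi L$. Averaging over the disk of radius $|z|/2$ about $z$ gives the first bound.

Write $G=\int\log|z-x|\,d\varpi(x)-\log|z|$, with $\varpi$ the harmonic measure at $0$. This shows that in the upper half-plane $G=\operatorname{Re}\mathcal G$, where $\mathcal G$ is analytic with values in the half-strip $\Sigma=\{\operatorname{Re}>0,\ 0<\operatorname{Im}<\pi\}$. As $y\to\infty$, $\mathcal G(iy)\to i\vartheta$ for some $\vartheta\in(0,\pi)$, and $G(iy)\sim L/y$.

Let $h$ be the Poisson integral in $\Sigma$ of $(\operatorname{Re}-\alpha)_+$. It majorizes that subharmonic function. By odd reflection, its normal derivative at $i\vartheta$ is the harmonic measure of $\{|\operatorname{Re}|>\alpha\}$ in the full strip, namely $\frac2\pi\arctan(\sin\vartheta/\sinh\alpha)$. Since $h\circ\mathcal G$ is positive and harmonic,

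$$\int(G-\alpha)_+dx\le\int h(\mathcal G(x))\,dx\le\pi\lim_{y\to\infty} y\,h(\mathcal G(iy))=2L\arctan\frac{\sin\vartheta}{\sinh\alpha}.$$

This proves (16).

For the last assertion, $\cosh\mathcal G$ has positive imaginary part and equals $\cos\vartheta+\int d\sigma(x)/(x-z)$, with $\sigma\ge0$ of mass $\sin\vartheta$. Near equality forces $\vartheta\to\pi/2$. It also forces $\int[h(\mathcal G)-(G-\gamma)_+]\,dx\to0$.

As a function of $\cosh\mathcal G$, this integrand is positive and superharmonic in the upper half-plane. It is therefore at least $c\operatorname{Im}\cosh\mathcal G$ where $G$ is bounded. By (16), $\sigma\{|x|>\epsilon\}\to0$ for each $\epsilon>0$. Thus $\cosh\mathcal G\to-1/z$. $\square$

### B. Proof of Theorem 2

*1) A majorant for $w$.* Put $\beta'=\beta-N^{-2}$ and $Q(z)=\prod(z-x_j)$. Let $v-\log|Q|$ be the largest subharmonic minorant of $\beta'|y|-\log|Q|$, and put $\psi=\beta'|y|-v\ge0$.

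The function $v_1=\operatorname{Re}\sqrt{1-z^2}-G_*$ is subharmonic, with a unit mass at $0$. The difference $|y|-v_1$ is nonnegative, and vanishes at infinity and for real $|z|\ge1$. By maximality, $v\ge\sum v_1(\beta'(z-x_j)/N)$. Hence $\psi$ vanishes at infinity, and the open set $E=\{x\in\mathbb R:\psi(x)>0\}$ is bounded, with $|E|\le CN^2$.

The minimum principle gives $\psi>0$ off the axis. By maximality, $v-\log|Q|$ is harmonic where $\psi>0$, and by the continuity principle it is continuous. With $G_E$ the Green function of $\mathbb C\setminus(\mathbb R\setminus E)$, it follows that

$$\psi=\sum_jG_E(\cdot,x_j)-\frac{\beta'}\pi\int G_E(\cdot,x)\,dx.\tag{17}$$

The Riesz measure of $v$ is $\sum\delta_{x_j}+\sigma$, with $\sigma$ carried by $\mathbb R\setminus E$. Jensen's formula at points of that set gives $d\sigma\le C\,dx$.

Fix a real $x_0\notin X$. Put $m(\xi)=\int_{x_0}^\xi d\sigma$ and $\varsigma=\lfloor m+\frac12\rfloor-m$. The function

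$$v(z)+\int\varsigma(\xi)\operatorname{Re}\Big(\frac1{z-\xi}-\frac1{x_0-\xi}\Big)d\xi$$

has a Riesz measure made of unit masses. So it equals $\log|f|$ for an entire $f$ vanishing on $X$. Since $|\varsigma(\xi)|\le C\min(1,|\xi-x_0|)$, we have $|f(x_0)|=e^{v(x_0)}$ and

$$|f(z)|\le(2+|z-x_0|)^Ce^{\beta'|y|}.$$

For $|y|<1$ the last bound uses the submean inequality.

Multiply $f$ by a fixed power of $\operatorname{sinc}(c(z-x_0)/N^2)$ to obtain a function of type at most $\beta$ that is bounded by $N^C$. Then (14) gives $\log|w(x_0)|\le\psi(x_0)+C\log N$. By the maximum principle,

$$e(z):=\delta|y|+\psi(z)+C\log N-\log|w(z)|\ge0\quad\text{in }\mathbb C.\tag{18}$$

*2) Equidistribution.* We prove the first assertion of the theorem under the hypothesis

$$\log|w(0)|\ge\gamma N-o(N).\tag{19}$$

Then $0\in E$. Let $G=G_E(\cdot,0)$, and define the probability measure $\varpi_\alpha=\delta_0+\Delta(G-\alpha)_+/2\pi$. Green's formula gives

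- $\log|w(0)|\le\int\log|w|\,d\varpi_\alpha$,
- $\int|y|\,d\varpi_\alpha=\frac1\pi\int(G-\alpha)_+dx$,
- $\int G_E(\cdot,x)\,d\varpi_\alpha=\min(G(x),\alpha)$.

With (17) and (18), these yield

$$\gamma N-o(N)\le\sum_j\min(G(x_j),\alpha)+\int(G-\alpha)_+dx-\beta L-\int e\,d\varpi_\alpha.\tag{20}$$

Take $\alpha=\gamma$ and use Lemma 2. Each of the nonnegative quantities

$$\sum(\gamma-G(x_j))_+,\qquad\beta L-\int(G-\gamma)_+dx,\qquad\int e\,d\varpi_\gamma$$

is then $o(N)$. By (16), all but $o(N)$ of the $x_j$ lie in $|z|\le8L/\gamma$, as does the support of $\varpi_\gamma$.

The subharmonic function $u=\log|w|+v$ is at most $\pi|y|+C\log N$. It is at least $-o(N)$ somewhere in that disk, and it has a unit mass at each $x_j$. Jensen's formula gives $N\le CL$.

Lemma 2 now gives $G(Lz)\to G_*(z)$ off the axis. By Hartogs' lemma, $\min(G(Lz),\alpha)\le\min(G_*(z),\alpha)+o(1)$ uniformly.

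Any subharmonic limit of $u(Lz)/L$ is at most $\pi|y|$. Since $\int e\,d\varpi_\gamma=o(L)$, it attains that bound at a point of each open half-plane, and so it equals $\pi|y|$. Consequently any limit $\nu$ of $L^{-1}\sum\delta_{x_j/L}$ satisfies $d\nu\le dx$. It has mass $\lim N/L$ and is carried by $\{G_*\ge\gamma\}\cap\mathbb R=[-\kappa,\kappa]$.

Divide (20) by $L$, let $N\to\infty$, and then let $\alpha\to\infty$. This gives

$$\int(G_*-\gamma)\,d\nu\ge\beta=\int_{-\kappa}^\kappa(G_*-\gamma)\,dx.$$

Thus $\nu$ is Lebesgue measure on $[-\kappa,\kappa]$ and $N/L\to2\kappa$, which is the assertion.

*3) Conclusion.* By (15) with $B$ empty, $\max|w|\ge\delta M/N$. So (19) holds after a translation. Step 2 applies equally about any other point where $\log|w|\ge\gamma N-o(N)$, so every such point is $o(N)$. This proves the second assertion. $\square$

From (15) and Theorem 2, there are $\epsilon_N\to0$ with

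$$\frac1{2\pi}\int_{|x|\le\epsilon_NN}|w|\ge(1-o(1))M.\tag{21}$$

### C. Proof of Theorem 3

Identify $\Omega$ with the unit disk by $z=2b\zeta/(1+\zeta^2)$. The domain $\mathcal D=\{g(\cdot,0)>\gamma\}$ corresponds to $|\zeta|<\rho$, and it meets $\mathbb R$ in the interior of $J$. Write $g\mu=\int g(\cdot,\xi)\,d\mu(\xi)$, and fix $b'\in(\frac12,b)$.

Translate by $o(N)$ so that $\sum\operatorname{pr}(x_j/N)=0$. Since $A\asymp\sum\min(1,\operatorname{dist}(x_j/N,J))$, we have

$$\Big|\int\varphi\,d\mu\Big|\le CD\big(\|\varphi\|_\infty+\|\varphi\|_{C^3(J)}+\operatorname{Lip}\varphi\big),\tag{22}$$

where the Lipschitz constant is taken on any fixed neighborhood of $J$.

Fix $\epsilon>0$ and put $d=1+\epsilon D$. In this proof $N$ is large in terms of $\epsilon$, and constants without a subscript do not depend on $\epsilon$.

*1) A function vanishing on $X$.* In the upper half-plane set

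$$v_0(z)=\operatorname{Im}\int_b^z2\arctan\Big(\tan\tfrac\beta2\,\frac{\sqrt{\xi^2-b^2}}\xi\Big)d\xi,$$

and extend $v_0$ by reflection. The integrand is $\beta+O(\xi^{-2})$ at infinity. Its real part is $\pi$ on $J$ and $0$ for $\frac12<|\xi|<b$.

Thus $v_0-\beta|y|$ is bounded, and $v_0$ is subharmonic with Riesz measure $1_Jdx+\sigma_0$. The measure $\sigma_0$ lives on $|x|\ge b$, with density comparable to $\min(1,\sqrt{|x|-b})$. On the real axis $v_0$ vanishes for $|x|\ge b$ and is negative for $|x|<b$. Near $0$ we have $v_0(x)\ge v_0(0)+2cx^2$. The substitution $\xi=b\sin\alpha$ and an integration by parts give

$$v_0(0)=-\sqrt{1-\kappa^2}\int_0^{\pi/2}\frac{d\alpha}{\kappa+\sin\alpha}=-\gamma.$$

We construct an entire $f$ of type at most $\beta$ such that

$$f|_X=0,\qquad|f|\le1\text{ on }\mathbb R,\qquad\log|f(Nz)|=Nv_0-g\mu+O(d)\text{ on }\overline{\mathcal D}.\tag{23}$$

Let $\mu_1$ be the part of $\mu$ in $[-b',b']$. The rest of $\mu$ consists of at most $CD$ unit atoms. Lift these atoms by $i\epsilon_1$. Sweep them, together with $\mu_1$, onto the rays $|x|\ge b+\epsilon_1$. By (22), the density of the swept measure has $L^{3/2}$ norm at most $C_{\epsilon_1}D$.

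Average this density over windows of length $\epsilon_2\ll\epsilon_1$ to obtain a measure $\tau$. By Hölder's inequality, the averaging changes the potential by at most $C_{\epsilon_1}D\epsilon_2^{1/3}$. As $\epsilon_1\to0$, the Green function of the complement of the shortened rays converges uniformly to $g$, and the difference is harmonic in $\Omega$. Also $|x-\xi|\le|x-\xi-i\epsilon_1|$ for real $x,\xi$.

So, for suitable $\epsilon_1$ and $\epsilon_2$, the potential $U=\int\log|z-\xi|\,d(\mu-\tau)$ satisfies

$$U\le-g\mu_1+\epsilon D\ \text{ on }\mathbb R,\qquad|U+g\mu|\le\epsilon D\ \text{ on }\overline{\mathcal D}.$$

For $|x|\ge b$, and for $x$ close to $\pm b$, (22) gives $|g\mu_1|\le\epsilon D$. On the rest of the axis $Nv_0\le-c_\epsilon N$, while $-g\mu_1\le o(N)$ by weak convergence and semicontinuity. Therefore $Nv_0+U\le2\epsilon D$ on $\mathbb R$.

The Riesz measure of $Nv_0+U$ is $\sum\delta_{x_j/N}+\sigma$, where $\sigma=N\sigma_0-\tau$. The density of $\tau$ is at most $C_\epsilon D=o(N)$ in modulus and vanishes near $[-b,b]$. Hence $\frac12N\sigma_0\le\sigma\le2N\sigma_0$.

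Cut each ray into consecutive intervals of $\sigma$-mass one. The $m$th has length $l_m\asymp\max(N^{-2/3}m^{-1/3},N^{-1})$, and the density on it is at most $C/l_m$. Replace its mass by an atom at its centroid $c_m$.

By Taylor's formula at a distance, and the density bound nearby, this raises the potential by at most $Cl_m^2/(l_m+|z-c_m|)^2$. On $\overline{\mathcal D}$ the same bound holds for the absolute change. These bounds have a uniformly bounded sum, because $|c_m-c_{m'}|\ge c|m-m'|^{2/3}l_m$. Subtracting $Cd$ from the new potential gives $\log|f(Nz)|$ as in (23).

*2) Estimate of $D$.* Define

$$\mathcal H(z)=\log|\sqrt N(wf)(Nz)|-\pi N|y|,\qquad\mathcal U(z)=\log|\sqrt Nw(Nz)|-N(\pi|y|-v_0).$$

By (23), $\mathcal U-g\mu=\mathcal H+O(d)$ on $\overline{\mathcal D}$. By (14), $e^{\mathcal H}$ is in each half-plane the modulus of an $H^2$ function of bounded norm. In $\mathcal D$, the function $\mathcal U$ is harmonic except at the zeros $z_k$ of $w(Nz)$.

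By (21) and the bound $-v_0\le\gamma-2cx^2$, there is a real $x_*=o(1)$ with $\mathcal U(x_*)\ge cNx_*^2-C$. Let $\varpi_*$ be the harmonic measure of $\mathcal D$ at $x_*$, let $g_{\mathcal D}$ be the Green function of $\mathcal D$, and put $Z=\sum g_{\mathcal D}(x_*,z_k)$.

We have $\int g(\cdot,\xi)\,d\varpi_*=g(x_*,\xi)-g_{\mathcal D}(x_*,\xi)$. In the norm of (22), this differs from $\min(g(0,\xi),\gamma)$ by $O(|x_*|)$. Hence

$$\int g\mu\,d\varpi_*=-A+O(D|x_*|).\tag{24}$$

Since $CD|x_*|-cNx_*^2\le CD^2/N\le d$, the Poisson–Jensen formula for $\mathcal U$ gives $A+Z-\int\mathcal H\,d\varpi_*\le Cd$. Also $\mathcal H\le C-\frac12\log|y|$. It follows that

$$A+Z+\int_{\partial\mathcal D}|\mathcal H|\le Cd.$$

The area integral of $|\mathcal H|$ over $\mathcal D$ is also at most $Cd$. Indeed, in each half-plane the Poisson integral of $\mathcal H_+$, minus $\mathcal H$, is nonnegative and superharmonic. It is at most $Cd$ at some point of $\partial\mathcal D$ with $|y|\ge c$. The Riesz representation bounds its area integral over bounded sets by a multiple of that value.

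Let $\|\varphi\|_{C^3(J)}\le1$. By our choice of translation, subtracting a linear function from $\varphi$ does not change $\int\varphi\circ\operatorname{pr}\,d\mu$. So we may assume $\varphi(\pm\frac12)=0$. Write $\varphi=(\rho^2-\zeta^2)\varphi_1(\zeta)$ on the real diameter, and extend it to $\overline{\mathcal D}$ as the $C^2$ function $(\rho^2-|\zeta|^2)\varphi_1(\operatorname{Re}\zeta)$.

The Riesz measure of $\mathcal U-g\mu$ in $\mathcal D$ is $\mu+\sum\delta_{z_k}$. Green's formula therefore gives $|\int_J\varphi\,d\mu|\le C(Z+d)\le Cd$. We have shown that $D\le C(1+\epsilon D)$, and a small $\epsilon$ completes the proof. $\square$

### D. Responses on One Sidelobe Interval

Put $s=t-\pi\in I=[-\beta,\beta]$, and let $\mathcal E(X)$ be the span of the $e^{ix_js}$. For $\Phi=\sum b_je^{ix_js}$, write $R_\Phi(x)=\sum b_j/(x-x_j)$.

Let $B_1=(\rho+\zeta)/(1+\rho\zeta)$ and $B_2=(\rho-\zeta)/(1-\rho\zeta)$. On $|\zeta|=1$, define $t\in(0,2\pi)$ and $\theta\bmod2\pi$ by

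$$e^{i(t/2-\theta)}=B_1,\qquad e^{-i(t/2+\theta)}=B_2.\tag{25}$$

Direct calculation gives $B_1+B_2=\kappa(1+B_1B_2)$, that is, $\cos(t/2)=\kappa\cos\theta$. It also gives $d\theta/dt=z(\zeta)$.

The circle thus covers $I$ twice, and $\zeta\mapsto-\bar\zeta$ fixes $t$ and reverses $\theta$. On $I$ itself we take $\theta\in[0,\pi]$. In this coordinate $F_0=\cos n\theta$.

Let $\omega$ be normalized arc length on the circle. Its image on $I$ is $\sqrt{1-\kappa^2}\,d\theta/(\pi\sin^2(t/2))$, the weak limit of $\sum\omega_k\delta_{s_k}$, where $s_k=t_k-\pi$. We use the norms

$$\|\Phi\|^2=\int_0^\pi|\Phi|^2d\theta,\qquad\|\Phi\|_*^2=\sum\omega_k|\Phi(s_k)|^2.$$

By (25), if $\Pi\in\mathcal E(X_0)$ then $\Pi e^{-in\theta}$ is a polynomial in $B_1,B_2$, and so belongs to $H^2$. The members of $\mathcal E(X_0)$ are exactly the functions

$$\Pi=\Pi_1(\cos\theta)+\cos(s/2)\,\Pi_2(\cos\theta),\tag{26}$$

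where $\Pi_1,\Pi_2$ are polynomials of degrees at most $n$ and $n-1$, with the parities of $n$ and $n-1$.

Let $\mathcal N$ be a thin rectangle $|x|<b'$, $|y|<c$. For a measure $\chi$ on $I$, put $\hat\chi(x)=\int e^{ixs}d\chi$. Call $\chi$ *high-pass* if $|\hat\chi(Nz)|\le Ce^{-cN}\|\chi\|$ on $\overline{\mathcal N}$.

Every measure that annihilates $\mathcal E(X_0)$ is high-pass. So are the two measures $\sum(-1)^k\omega_k\lambda_k\delta_{s_k}$ and $\sum(-1)^k\omega_k(1-\lambda_k)\delta_{s_k}$ of (11).

To see this, note that $|ds/d\theta|\le1/b$ for real $\theta$. Hence, for $|\operatorname{Im}\theta|\le h$,

$$|e^{iNzs}|\le\exp N(hb'/b+Ch^2+C|y|).$$

Take $h$ small and $\mathcal N$ thin. Then the Chebyshev series of $e^{iNzs}$, times any fixed analytic function, has an exponentially small tail from degree $n$ on. For annihilators, apply this to the even and odd parts and use (26). For the other two measures, use the fact that the alternating sum over the nodes, with halved end terms, annihilates polynomials in $\cos\theta$ of degree below $n$.

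Let $\mathcal N'\subset\mathcal N$ be any fixed closed rectangle with $J$ in its interior. Consider rational functions $m$ for which $\|m\|:=\sup_{\mathbb C\setminus\mathcal N'}|m|$ is finite. Using a fixed smooth cutoff, let $\tilde m$ equal $m$ for real $|x|\ge b'$ and $m(\infty)$ near $\mathcal N'$. Let $\operatorname{Op}(m)\Phi$ be the result of applying the Fourier multiplier $\tilde m(x/N)$ to $\Phi1_I$ and restricting to $I$.

*Lemma 3:*

(a) The operator $\operatorname{Op}(m)-m(\infty)$ has norm at most $C\|m\|$ from $\|\cdot\|$ to each of $\|\cdot\|$ and $\|\cdot\|_*$, and also in the supremum norm.

(b) For a fixed integer $k\ne0$, locally uniformly inside $I$,
$$\operatorname{Op}(m)e^{ikn\theta}=\big(m(k\theta')+o(\|m\|)\big)e^{ikn\theta}.$$
If $m\to m_\infty$ and $\Phi e^{-ikn\theta}\rightharpoonup q$ in $L^2$ of the circle, then $e^{-ikn\theta}\operatorname{Op}(m)\Phi\rightharpoonup m_\infty(kz)q$.

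(c) If $\chi$ is high-pass and $\Phi\in\mathcal E(X)$, then, integrating over a large circle,

$$\frac1{2\pi i}\oint m(x/N)R_\Phi(x)\hat\chi(x)\,dx=\int\operatorname{Op}(m)\Phi\,d\chi+O\big(e^{-cN}\|m\|\|\chi\|\|\Phi\|\big).\tag{27}$$

*Proof:* The operator in (a) is a convolution whose kernel is bounded by $C\|m\|N/(1+N^2s^2)$. The convolution of $N/(1+N^2s^2)$ with either $d\theta$ or $\sum\omega_k\delta_{s_k}$ is at most $C\theta'(s)$ on $I$. So (a) follows from the Cauchy–Schwarz inequality.

The first part of (b) is dominated convergence in the convolution, together with $|k\theta'|\ge b$. The second part follows by applying the same argument to the transposed operator and a test function times $e^{-ikn\theta}$.

For (c), subtract from $m(x/N)\hat\chi(x)$ the sum of its principal parts. The contour integral is unchanged, since the subtracted integrand is $O(x^{-2})$. What remains is entire of type at most $\beta$. By Cauchy's formula on $N\partial\mathcal N$, it differs on $\mathbb R$ from $\tilde m(x/N)\hat\chi(x)$ by a function of $L^2$ norm $O(e^{-cN}\|m\|\|\chi\|)$. By the Paley–Wiener theorem it is the transform of a measure $\chi'$ on $I$. The contour integral equals $\int\Phi\,d\chi'$, and (27) follows. $\square$

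Now suppose $D=O(1)$. Let $Q_0=\prod_{j\in X_0}(x-j)$ and $r(z)=c_NQ(Nz)/Q_0(Nz)$, where $c_N$ is chosen so that $|r(i)|\asymp1$. By (22), outside any fixed neighborhood of $J$,

$$\log|r(z)|=O(1)+\sum_\xi\log\frac{|z-\xi|}{|z|\,|i-\xi|}.$$

The sum runs over the boundedly many $\xi=x_j/N$ outside a smaller neighborhood. So we may assume $r\to r_\infty\not\equiv0$ uniformly outside each $\mathcal N'$. Also $\log|r|$ is bounded in $L^2(\omega)$, so it converges to $\log|r_\infty|$ in $L^1(\omega)$.

Let $R_0$ be the rational function belonging to $\cos n\theta$. Put $d\chi_*=\sin((n+2)\theta)\,ds$ and $f_*=\hat\chi_*$.

*Lemma 4:* The function $f_*$ vanishes on $X_0$, and $\Lambda_N(z):=N(R_0f_*)(Nz)$ converges locally uniformly in $\mathcal N$ to a function $\Lambda$ that is analytic and zero-free in $\Omega$. Further, let $\Phi\in\mathcal E(X)$ with $\|\Phi\|\le C$, and suppose $2\Phi e^{-in\theta}\rightharpoonup q$ on the circle.

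(a) The function $p=r_\infty q$ belongs to $H^2$, and $p_N(z):=r(z)R_\Phi(Nz)/R_0(Nz)\to p$ locally uniformly in $\mathcal N$.

(b) If $|\Phi|\le1$ on $I$, then $|q(\zeta)|+|q(-\bar\zeta)|\le2$ almost everywhere.

(c) If $c_N=1$ and $r_\infty=1$, then $\|\cdot\|\asymp\|\cdot\|_*$ on $\mathcal E(X)$. Moreover, for continuous $\varphi$ on $I$,
$$\sum\omega_k(-1)^k\Phi(s_k)\varphi(s_k)\to\int q\varphi\,d\omega.$$

*Proof:* For any integrable $\Psi$ on $I$, $\int\Psi\,d\chi_*$ is a fixed nonzero multiple of $\oint\Psi e^{-i(n+2)\theta}dt$, taken over the circle. From (25), with $z_0=z(\zeta_0)$,

$$e^{-2i\theta}dt=\frac{2\rho(1-\rho^2)(1+\zeta^2)}{i(1-\rho^2\zeta^2)^2}\,d\zeta,\qquad\frac1{z(\zeta)-z_0}=\frac{(1+\zeta^2)(1+\zeta_0^2)}{2b(\zeta-\zeta_0)(1-\zeta\zeta_0)}.\tag{28}$$

Cauchy's theorem shows that $\chi_*$ annihilates $\mathcal E(X_0)$.

Take $m=r$ in (27), and let $\chi$ be any annihilator of $\mathcal E(X_0)$. The integrand is entire, so the left side vanishes. By the Hahn–Banach theorem, $\operatorname{Op}(r)\Phi$ is uniformly within $O(e^{-cN})$ of some $\Pi\in\mathcal E(X_0)$. By Lemma 3(b), $2\Pi e^{-in\theta}\rightharpoonup p$, and hence $p\in H^2$.

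Next take $\chi=\chi_*$ and $m(z)=r(z)/(z-z_0)$, with $z_0$ inside $\mathcal N'$. The left side of (27) is $Nr(z_0)(R_\Phi f_*)(Nz_0)$. The right side is locally bounded in $z_0$. By Lemma 3(b), (28) and Cauchy's formula, it tends to $\Lambda(z_0)p(z_0)$, where

$$\Lambda=\text{const}\cdot\frac{(1+\zeta^2)^3}{(1-\rho^2\zeta^2)^2(1-\zeta^2)}.$$

The case $X=X_0$, $\Phi=\cos n\theta$ has $p=1$. This proves the first assertion and (a).

For odd $k\ge3$, $\Pi e^{-ikn\theta}=\Pi e^{-in\theta}(B_1B_2)^{(k-1)n/2}$ tends weakly to $0$. Since $r_\infty\neq0$ almost everywhere, Lemma 3(b) gives $\Phi e^{-ikn\theta}\rightharpoonup0$.

Multiply $\Phi$ by a Fejér kernel in $n\theta-\alpha$. If $|\Phi|\le1$, the weak limit has modulus at most $1$. Take half the difference of the limits at $\alpha$ and $\alpha+\pi$, and let the order of the kernel grow. We obtain $|q(\zeta)e^{i\alpha}+q(-\bar\zeta)e^{-i\alpha}|\le2$ for every $\alpha$. This proves (b).

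In case (c), Lemma 3(a) shows that $\Phi-\Pi=o(\|\Phi\|)$ in both norms, so it suffices to treat $\Pi$. The two terms of (26) have opposite parity in $s$ and are orthogonal in both norms. The discrete Parseval identity for $\Pi_1$ and $\Pi_2$ gives the equivalence of norms.

Finally, for a cosine polynomial of degree below $3n$, the alternating mean over the points $k\pi/n$, $k\bmod2n$, is twice its $n$th Fourier coefficient. Apply this to $\Pi_1$ and $\Pi_2$ times fixed cosine polynomials. The limit formula follows by uniform approximation. $\square$

Write $R_0=P_0/Q_0$. Lemma 4 shows that, for large $N$, neither $P_0$ nor $f_*/Q_0$ has a zero in $N\mathcal N'$.

### E. Proof of Theorem 4

Put $F_+(s)=F(s+\pi)$ and $F_-(s)=(-1)^nF(s-\pi)$. Both are bounded by $1$ on $I$. Let $R_\pm$, $p_N^\pm$ and $p^\pm$ be the corresponding objects of Lemma 4. Then

$$W(x):=\int_{-\pi}^\pi Fe^{-ixt}dt=i\big[e^{-i\pi x}R_+(x)-(-1)^ne^{i\pi x}R_-(x)\big],\tag{29}$$

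and $|W(z)-w(z)|\le Ce^{\pi|y|}$.

The entire function $f(x)=r(x/N)f_*(x)$ vanishes on $X$, and it has no other zeros in $N\mathcal N'$. By the maximum principle it is exponentially small on $N\mathcal N$, so $\|f\|_2\le C$. Therefore $H(z):=N(wf)(Nz)$ satisfies, in $\mathcal N$,

$$H=i\Lambda_N\big[e^{-i\pi Nz}p_N^+-(-1)^ne^{i\pi Nz}p_N^-\big]+o(e^{\pi N|y|}).\tag{30}$$

Let $w_0$ and $H_0$ be the same functions for $F_0$, for which $p_N^\pm=1$. By (14), (30) and Vitali's theorem, $H/H_0$ tends to $p^+$ in the upper half-plane and to $p^-$ in the lower.

The curve $N\partial\mathcal D$ crosses the real axis midway between points of $n/2+\mathbb Z$, so $H/H_0$ is bounded on $\partial\mathcal D$. By the theorems of Rouché and Hurwitz, the zeros of $H_0$ in $\overline{\mathcal D}$ are simple and are those of $f_*(Nz)$. Hence $w_0(Nz)$ has no zeros there.

In particular, the real function $w_0$ has constant sign on $NJ$. Since $|F_0|\le M$, positivity of the Fejér kernel gives

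$$\frac1{2\pi}\int|w_0|\,(1-2|x|/N)_+\,dx\le M.$$

Comparing with (21), we find a real $x_*=o(1)$ with $|(w/w_0)(Nx_*)|\ge1-o(1)$.

Let $O$ be the outer function with modulus $|r_\infty|$ on the circle, and put $\Psi^\pm=p^\pm/O$. By Lemma 4(b) and Smirnov's theorem, $\Psi^\pm$ are bounded, and

$$|\Psi^\pm(\zeta)|+|\Psi^\pm(-\bar\zeta)|\le2\quad\text{in the disk}.\tag{31}$$

Apply the Poisson–Jensen formula at $x_*$ to $(w/w_0)(Nz)=H/(rH_0)$ in $\mathcal D$. In $\Omega$, $\log|r|$ is its Poisson integral minus the Green potential of $\sum\delta_{x_j/N}-\sum_{j\in X_0}\delta_{j/N}$. As in (24), the mean of that potential with respect to $\varpi_*$ is $-A+o(1)$.

Define $Z$ as before, with the present $x_*$. Fatou's lemma gives

$$\limsup(A+Z)\le\int_0^\pi\log|\Psi^+(\rho e^{i\alpha})|\frac{d\alpha}{2\pi}+\int_{-\pi}^0\log|\Psi^-(\rho e^{i\alpha})|\frac{d\alpha}{2\pi}.$$

Each semicircle is invariant under $\zeta\mapsto-\bar\zeta$. By (31) and the arithmetic–geometric mean inequality, each integral is at most zero. Thus $A+Z\to0$, and equality holds in (31) at interior points. By the maximum principle, $\Psi^+$ and $\Psi^-$ are unimodular constants.

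It follows that

$$\phi=\frac1{2\pi i}\log\frac{p_N^+}{p_N^-}$$

tends to a real constant, locally uniformly in $\mathcal N$. By (29), the zeros of $Wf$ in $N\mathcal N'$ are the solutions of

$$\xi_j=j+\phi(\xi_j/N),\qquad j\in n/2+\mathbb Z,\tag{32}$$

and there is one solution for each $j$ in this range.

Since $A\to0$, all elements lie in $N\mathcal N'$. Hence $X=\{\xi_j:j\in S\}$ for some set $S$. If $j\notin S$, then (30) and Rouché's theorem give a zero of $w$ within $o(1)$ of $\xi_j$. Since $Z\to0$, every site with $|j|\le N/3$ belongs to $S$.

Applying (22) to a smooth step function now shows that $N/2+O(1)$ elements are positive. Let $j_0\in X_0$ be $0$ or $\frac12$. A bounded translation therefore puts at $j_0$ the element whose rank in $X$ is the rank of $j_0$ in $X_0$.

This translation preserves (21) and $D=O(1)$, so all the preceding conclusions hold again. Choose the branch with $\phi(j_0/N)=0$. Then $\phi\to0$, and $\ell\le C(A+Z)\to0$. $\square$

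We record three further consequences.

1. The sets $S$ and $X_0$ have equally many points on each side of $j_0$. Let $Q^\circ=\prod_{j\in X_0}(x-\xi_j)$ and $r_1(z)=(Q/Q^\circ)(Nz)$. Pairing the extra sites with the vacancies on the same side gives $r_1-1=O(\ell)$ outside any fixed neighborhoods of $\pm\frac12$.
2. Since $\phi\to0$, we have $(Q^\circ/Q_0)(Nz)\to1$ outside $\mathcal N'$. So we may take $c_N=1$, and then $r_\infty=1$.
3. After multiplying $F$ by a unimodular constant, $p^+=p^-=1$.

### F. Proof of Theorem 5

Let $V(t)=\sin\theta\sin n\theta$. It is a polynomial of degree $n+1$ in $\cos(t/2)$, with simple zeros at the $t_k$. Let

$$\mathcal P(t)=\lambda(t)F(t)+(1-\lambda(t))(-1)^nF(t-2\pi).$$

Integrate $\mathcal P(t)V(0)/(2\sin(t/2)V(t))$ around the strip $0<\operatorname{Re}t<2\pi$, taking principal values at $0$ and $2\pi$. The hypothesis on the $x_j$ makes the integrand decay exponentially. The two half-residues sum to $F(0)$, and the residues at the $t_k$ sum to $-M\mathcal L(F)$.

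On the sides of the strip, $V(iy)=-\sinh\gamma_y\sinh n\gamma_y$, and

$$(-1)^n\mathcal P(2\pi+iy)-\mathcal P(iy)=\frac{2iy}\pi\sum_ja_je^{-x_jy}\sin^2\pi(x_j-n/2).$$

Since $F_0(iy)=\cosh n\gamma_y$, the residue theorem gives (12). $\square$

We also need a limiting form of this identity. Let $z_y=-d\gamma_y/dy$, which is the point of $J$ where $B_1/B_2=e^{-y}$. For $h\in H^1$, regarded as a function on $\Omega$,

$$\int_{\mathbb R}\mathcal K(y)h(z_y)\,dy=2\pi^2\int\lambda(1-\lambda)\,h\,d\omega.\tag{33}$$

Indeed, $t=-i\log(B_1/B_2)$ continues to the disk slit along $[-\rho,\rho]$, with values $iy$ above the slit and $2\pi+iy$ below. The right side of (33) is $\frac1{2\pi i}\oint\frac12t(2\pi-t)h\,d\zeta/\zeta$. Collapsing the contour onto the slit gives $\int|y|\,h\,|d\zeta/\zeta|$, and $|y|\,|d\zeta/\zeta|=\mathcal K(y)\,dy$.

### G. Proof of Theorem 1

We keep the normalizations of Part E and index the weights by $j\in S$.

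By Lemma 4(c), $\sum\omega_kY_k^\pm\to1$. Since $|Y_k^\pm|\le1$, it follows that $F_\pm-\cos n\theta\to0$ in $\|\cdot\|_*$. By the approximation used in Lemma 4(c), the same holds in $\|\cdot\|$. Put

$$\eta=\|F_+-F_-\|\longrightarrow0.$$

We may assume that $\eta$ is always zero or always positive, and likewise $\ell$.

If $\eta=0$, then $\phi\equiv0$, and we set $\dot\phi=0$. If $\eta>0$, apply Lemma 4 to $(F_+-F_-)/\eta$, and call the resulting $H^2$ function $2\pi i\dot\phi$. Then $\phi/\eta\to\dot\phi$ locally uniformly in $\mathcal N$. We have $\dot\phi(0)=0$. Because the positions are real, (32) shows that $\dot\phi$ is real on $J$.

*1) Filling the vacancies.* Define $F^\circ=\sum_{j\in X_0}a_j^\circ e^{i\xi_jt}$ by requiring that its two rational functions be $r_1(x/N)R_\pm(x)$. The two requirements agree, by (32). Some $\xi_j$ may be complex. The weights are

$$a_j^\circ=e^{-i\pi\xi_j}\,p_N^+(\xi_j/N)\,P_0(\xi_j)/(Q^\circ)'(\xi_j).$$

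The polynomial $P_0$ has degree at most $n$ and no zeros in $N\mathcal N'$. So $P_0'/P_0=O(1)$ near $NJ$, and $P_0(\xi_j)/P_0(j)\to1$. Also $(\xi_j-\xi_{j'})/(j-j')=1+o(1/N)$, by (32). Hence $a_j^\circ=(1+o(1))a_j^0$, uniformly in $j$.

Under the probability weights $a_j^0e^{-jy}/F_0(iy)$, the variable $j/N$ concentrates at $z_y$. This holds because its moment generating function $F_0(iy-iu/N)/F_0(iy)$ tends to $e^{uz_y}$.

Now $\mathcal K(y)=O((1+|y|)e^{-|y|})$. Theorem 5, dominated convergence and (33) therefore give

$$\frac{F^\circ(0)}M-\mathcal L(F^\circ)=\eta^2(\mathcal Q+o(1)),\qquad\mathcal Q=2\pi^2\int\lambda(1-\lambda)\operatorname{Re}(\dot\phi^2)\,d\omega.\tag{34}$$

*2) The cost of the vacancies.* If $\ell=0$, then $F=F^\circ$. Otherwise $\ell\ge1/N$, so exponentially small errors are $o(\ell)$.

Formula (29) gives $W(\xi_j)=2\pi a_j(1+o(1))$ for $j\in S$. By Theorem 2, applied to both $F$ and $F_0$, the weights $a_j$ and $a_j^\circ$ with $|j|>N/4$ are $O(Me^{-cN})$. For $|j|\le N/4$ we have $a_j=a_j^\circ/r_1(\xi_j/N)$. The functions $(1/r_1-1)/\ell$ are equicontinuous there, and the weights concentrate at $j/N=0$. Hence

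$$F(0)/M=F^\circ(0)/M-(r_1(0)-1)+o(\ell).$$

Apply (27), with $m=r_1-1$, to the two measures in (11). By Lemma 3(a) we may replace $F_\pm$ by $\cos n\theta$ at a cost of $o(\ell)$. Lemma 3(b) then gives

$$\mathcal L(F^\circ)-\mathcal L(F)=\int(r_1-1)\,d\omega+o(\ell).$$

Combining these formulas with (34),

$$F(0)/M=\mathcal L(F)+\eta^2\mathcal Q+\Big[\int r_1\,d\omega-r_1(0)\Big]+o(\eta^2+\ell).$$

The bracket is $O(\ell)$. Up to $O(\ell^2)$, its real part is

$$\int\log|r_1|\,d\omega-\log|r_1(0)|=\sum_{j\in S\setminus X_0}g(\xi_j/N,0)-\sum_{j\in X_0\setminus S}g(\xi_j/N,0)\le-c\ell.$$

The inequality holds because $g(x,0)$ has a strictly negative outward derivative at $\pm\frac12$, and $\xi_j=j+o(1)$.

Since $|F(0)|\ge M$ and $\mathcal L(F)\to1$, we conclude in all cases that

$$1-|\mathcal L(F)|+c\ell\le\eta^2(\mathcal Q+o(1)).\tag{35}$$

*3) The cost of the displacements.* By convexity, $2(1-|\mathcal L(F)|)\ge1-|\mathcal L(F)|^2$ is at least

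$$\sum_k\omega_k\Big[\lambda_k(1-|Y_k^+|^2)+(1-\lambda_k)(1-|Y_k^-|^2)+\lambda_k(1-\lambda_k)|Y_k^+-Y_k^-|^2\Big].\tag{36}$$

Every term is nonnegative, and both $\lambda_k$ and $1-\lambda_k$ are at least $\delta/2\pi$.

Suppose $\eta>0$. By Lemma 4(c), $(Y_k^+-Y_k^-)/\eta$ converges weakly to

$$Y=\pi i\big(\dot\phi(\zeta)+\dot\phi(-\bar\zeta)\big).$$

From (35) and (36), $\sum\omega_k\big||Y_k^+|^2-|Y_k^-|^2\big|=O(\eta^2)$. Divide by $\eta$ and use the fact that $Y_k^++Y_k^-\to2$ in mean square. This gives $\operatorname{Re}Y=0$.

Since $\dot\phi$ has real Taylor coefficients in $\zeta$, this says that $\dot\phi(\zeta)-\dot\phi(-\zeta)$ is real on the circle. Hence $\dot\phi$ is even, and $Y=2\pi i\operatorname{Re}\dot\phi$. Weak lower semicontinuity in (36), together with (35), now gives

$$2\pi^2\int\lambda(1-\lambda)(\operatorname{Re}\dot\phi)^2d\omega\le\mathcal Q=2\pi^2\int\lambda(1-\lambda)\big[(\operatorname{Re}\dot\phi)^2-(\operatorname{Im}\dot\phi)^2\big]d\omega.$$

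So $\dot\phi$ is real on the circle and therefore constant. As $\dot\phi(0)=0$, we get $\mathcal Q=0$. Then (35) and (36) give $\|F_+-F_-\|_*=o(\eta)$. This contradicts the equivalence of norms in Lemma 4(c).

Hence $\eta=0$. Now (35) gives $\ell=0$ and $|\mathcal L(F)|=1$, and (32) gives $X=X_0$. Equality in $|\mathcal L(F)|\le1$ forces all the $Y_k^+$ to equal one unimodular constant. A member of $\mathcal E(X_0)$ is determined by its values at the $N$ nodes, so $F$ is that constant times $F_0$.

Thus every sequence of competitors with $N\to\infty$ has a subsequence of the form $e^{i(c_1+c_2t)}F_0$. Competitors of any other form can therefore exist for only finitely many $N$. $\square$
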